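\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\te}{\widetilde e}
\newcommand{\ty}{\widetilde y}
\newcommand{\hy}{\widehat y}
\newcommand{\hw}{\widehat w}
\newcommand{\um}{\underline m}
\DeclareMathOperator{\dom}{dom}
\let\leq\leqslant
\let\geq\geqslant

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Event-Triggered Control under Measurement Noise of Unknown Magnitude:
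Self-Tuning Space-Regularization from a Speed Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An event-triggered controller can be protected against measurement noise by adding a constant to its threshold. Scheres, Postoyan and Heemels proved this for distributed nonlinear systems. Their constant is computed from a known noise bound, and it leaves an offset in the stability estimate even when the noise is absent. We replace it by a local, finite-dimensional online estimate. Under Lyapunov conditions of the same form and a known state-dependent bound on the speed of the sampling error, the resulting static and dynamic rules need no noise bound. They give either input-to-state stability (ISS) without Zeno behavior, or an arbitrarily small offset with a semi-global minimum inter-event time. Under a linear growth condition near zero, ISS and the minimum inter-event time hold together, and the latter is global if the condition also holds at infinity. Asymptotically, the estimate exceeds the actual peak-to-peak noise level by at most a tunable error. If the noise keeps varying quickly enough, it eventually stops causing transmissions on its own. An example shows that the speed bound cannot be dropped and that, without the growth condition, the offset can be unavoidable. Applications to point stabilization and consensus are given.
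\end{abstract}

\section{Introduction}\label{sec:intro}
In event-triggered control (ETC), a sensor transmits when the value held by the controller has become too inaccurate, see, e.g., \cite{Tabuada,Girard,Postoyan}. Measurement noise disturbs this decision, because the sensor sees only the sum of the true sampling error and a noise increment. Rules that work well with exact measurements can lose every positive lower bound on their inter-event times under arbitrarily small noise \cite{Borgers}.

Two kinds of remedy are available. The first imposes a constant waiting time, as in time-regularized \cite{Abdelrahim,Dolk}, periodic \cite{Wang} and event-holding \cite{EHC} schemes. It can give input-to-state stability (ISS) with respect to the noise. However, the loop must tolerate the same waiting time at all amplitudes, which already fails for a scalar cubic plant, see Section~\ref{sec:point}. The second remedy is space-regularization, which adds a constant to the threshold. Its general form is due to Scheres, Postoyan and Heemels \cite{SPH}. They consider $N$ interconnected nonlinear plants with output feedback and piecewise continuous noise satisfying $|w_i|\leq\overline w_i$. If $\beta_i$ is the gain of the $i$-th sampling error in a dissipation inequality, then \cite[Theorem~1]{SPH} shows that any constants $c_i>\beta_i(2\overline w_i)$ yield input-to-state practical stability and a semi-global minimum inter-event time. The bounds $\overline w_i$ must be known. If they are underestimated, the inter-event guarantee is lost. If they are overestimated, the offset, which is determined by $\sum_ic_i$, is needlessly large.

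In this paper we keep the triggering rule of \cite{SPH} and let each sensor compute its own $c_i$ online. We use Lyapunov conditions of the same form. In place of the noise bound and the boundedness of solutions assumed in \cite{SPH}, we assume a known state-dependent bound on the speed of the true sampling error. This bound may grow arbitrarily fast, and for compact target sets it exists by continuity. Under these assumptions we prove the following.
\begin{enumerate}[label=\arabic*)]
\item No noise bound is needed (Theorem~\ref{thm:main}). One tuning gives ISS and Zeno-freeness. Another gives a semi-global minimum inter-event time and an offset that is arbitrarily small, whatever the noise level. If an explicit function $\mu$ of the design data is $O(s)$ at zero, then ISS and the minimum inter-event time hold together. The latter is global if $\mu$ is also $O(s)$ at infinity.
\item Little is lost by not knowing the noise level (Theorem~\ref{thm:learn}). For bounded inputs we obtain, up to a tunable error, the ultimate bound of \cite{SPH} with $2\overline w_i$ replaced by the actual asymptotic oscillation of the noise. If the noise regularly makes large fast moves, every late transmission is caused by a true error of definite size, as in \cite{SPH}.
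\end{enumerate}
We also give an example that limits what any triggering rule can achieve (Theorem~\ref{thm:limits}). Under the hypotheses of \cite{SPH} alone, a minimum inter-event time can force an offset that grows with $\overline w_i$. With the speed bound but without the condition on $\mu$, it can still force a positive offset, whose order our rule attains on that example.

Several ingredients come from earlier work. Decaying thresholds appear in \cite{Seyboth,Postoyan}. Liu, Zhang and Jiang \cite{Liu} handle \emph{process} disturbances of unknown size by letting the threshold depend on the observed rate of change of the sampling error. Seeber and Haimovich \cite{Seeber} estimate a noise amplitude from the part of a measurement that a known derivative bound cannot explain, in order to tune a differentiator. Dead-zones that adapt to the noise are used for observers in \cite{Cocetti}. Our estimator follows the principle of \cite{Seeber} and is built from drawdown statistics of the type introduced by Page \cite{Page}. The difficulty here is that the speed depends on states that the sensor does not measure, and these states depend in turn on the estimates of all sensors. We analyze this loop with a max-type Lyapunov function, as in small-gain theory \cite{Jiang}.

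Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:problem} states the problem and Section~\ref{sec:model} describes the hybrid model. The main results are in Section~\ref{sec:main}, followed by case studies in Section~\ref{sec:cases} and conclusions in Section~\ref{sec:concl}. The theorems are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\A$ for the distance to a closed set $\A$, and $\Pi_x$ for the projection onto the $x$-coordinates. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The set $\PC_\V$ consists of the right-continuous functions $\nu:\R_{\geq0}\to\V$ that have left limits and finitely many discontinuities in each bounded interval. For such $\nu$ we put $\|\nu\|_{t}:=\sup_{s\in[0,t]}|\nu(s)|$ and $\|\nu\|_\infty:=\sup_t\|\nu\|_t\in[0,\infty]$. The relation $a(s)\asymp b(s)$ means that $a(s)=O(b(s))$ and $b(s)=O(a(s))$.

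\subsection{Hybrid systems}
We consider systems $\Hy$ with state $\xi\in\X$ and input $\nu\in\PC_\V$ of the form
\[
\dot\xi=F(\xi,\nu),\quad(\xi,\nu)\in\mathcal C,\qquad\qquad
\xi^+\in G(\xi,\nu),\quad(\xi,\nu)\in\mathcal D.
\]
Hybrid arcs are as in \cite{Goebel}, and solutions are the e-solutions of \cite{Heemels}, as in \cite{SPH}. Thus, in the interior of each flow interval, $(\xi(t,j),\nu(t))\in\mathcal C$ holds everywhere and the differential equation holds almost everywhere. At a jump, $(\xi(t,j),\nu(t))\in\mathcal D$ and $\xi(t,j+1)\in G(\xi(t,j),\nu(t))$. The system is \emph{persistently flowing} if the domain of every maximal solution is unbounded in the $t$-direction. This excludes Zeno behavior.

\begin{definition}\label{def:iss}
Let $\Hy$ be persistently flowing. A closed set $\A_\Hy$ is \emph{input-to-state practically stable} (ISpS) with offset $d\geq0$ if there are $\beta^*\in\mathcal{KL}$ and $\gamma^*\in\mathcal K$ such that all solutions satisfy
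\begin{equation}\label{eq:iss}
|\xi(t,j)|_{\A_\Hy}\leq\beta^*(|\xi(0,0)|_{\A_\Hy},t)+\gamma^*(\|\nu\|_t)+d,\qquad(t,j)\in\dom\xi.
\end{equation}
It is \emph{input-to-state stable} (ISS) if this holds with $d=0$.
\end{definition}

\section{Problem formulation}\label{sec:problem}
The networked loop is that of \cite{SPH}. For $i\in\Nn:=\{1,\dots,N\}$, plant $i$ and controller $i$ are
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x_{p,i}&=f_{p,i}(x_p,u_i,v_i),& y_i&=g_{p,i}(x_{p,i}),\qquad \ty_i=y_i+w_i,\\
\dot x_{c,i}&=f_{c,i}(x_{c,i},\ty_i,\hy),& u_i&=g_{c,i}(x_{c,i},\ty_i,\hy).
\end{aligned}
\end{equation}
A symbol without the index $i$ denotes the stacked vector, and $x$ collects all plant and controller states. The signal $v_i$ is a process disturbance, $w_i$ is measurement noise, and $\hy_i$ is the networked copy of the measurement $\ty_i$. When event-triggering mechanism (ETM) $i$ transmits, $\hy_i$ is reset to $\ty_i$. Otherwise $\dot{\hy}_i=f_{h,i}(\hy_i)$, where $f_{h,i}=0$ is the zero-order hold (ZOH). All maps are continuous, and $g_{p,i}$ is continuously differentiable.

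\begin{assumption}\label{ass:noise}
The input $\nu:=(v,w)$ belongs to $\PC_\V$, where $\V:=\R^{n_v}\times\W$, $\W:=\W_1\times\dots\times\W_N$, and each $\W_i$ is either $\R^{n_{y,i}}$ or a closed ball centered at the origin.
\end{assumption}

The sets $\W_i$ only specify where the inequalities of Section~\ref{sec:ass} are required to hold. The case of main interest is $\W=\R^{n_y}$.

Let $\hw_i$ be the value of $w_i$ at the last transmission of ETM $i$. The \emph{true} and \emph{measured} sampling errors are
\[
e_i:=\hy_i-\hw_i-y_i,\qquad \te_i:=\hy_i-\ty_i=e_i+\hw_i-w_i.
\]
ETM $i$ has access to $o_i:=(\ty_i,\hy,\te_i,u_i)$ only. Our goal is to design ETMs that use no bound on $\nu$, make the offset in \eqref{eq:iss} zero or as small as desired, and keep the transmissions of each ETM apart.

\section{Hybrid model}\label{sec:model}
Let $\chi:=(x,e,\hw)\in\X_\chi:=\R^{n_x}\times\R^{n_y}\times\W$. Between transmissions,
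\[
\dot\chi=F_\chi(\chi,\nu):=(f(\chi,\nu),g(\chi,\nu),0),\qquad
g_i:=f_{h,i}(\hy_i)-\frac{\partial g_{p,i}}{\partial x_{p,i}}f_{p,i}(x_p,u_i,v_i),
\]
where $f$ is given by \eqref{eq:loop} and $\hy=y+e+\hw$. Both $f$ and $g$ are continuous functions of $(x,e+\hw,\nu)$, and $e+\hw=\te+w$. A transmission of ETM $i$ applies the map $G_{\chi,i}(\chi,\nu)$, which sets $e_i$ to $0$ and $\hw_i$ to $w_i$.

For each $i$, fix a finite set $\E_i\subset\R^{n_{y,i}}$ of unit vectors such that, for a common $\kappa\in(0,1]$,
\begin{equation}\label{eq:net}
\max_{a\in\E_i}a^\top z\geq\kappa|z|\qquad\text{for all }z\in\R^{n_{y,i}}.
\end{equation}
For scalar outputs, $\E_i=\{-1,1\}$ gives $\kappa=1$. The signed coordinate vectors satisfy \eqref{eq:net} with $\kappa=n_{y,i}^{-1/2}$, and finer sets achieve any $\kappa<1$. The tuning parameters are
\begin{equation}\label{eq:par}
K>1/\kappa,\quad\epsilon\in(0,\tfrac14],\quad\lambda>0,\quad\um_i\geq0,\quad\theta_i\geq0,\quad\varphi_i\in\mathcal K_\infty.
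\end{equation}

ETM $i$ stores a dynamic triggering variable $\eta_i\geq0$ as in \cite{Girard,SPH}, a noise estimate $m_i>\um_i$, and one scalar $p_{i,a}$ for each $a\in\E_i$. During flows,
\begin{equation}\label{eq:flow}
\dot\eta_i=\Psi_i(o_i,m_i)-\varphi_i(\eta_i),\qquad
\dot m_i=-\lambda(m_i-\um_i),\qquad
\dot p_{i,a}=-\sigma(m_i),
\end{equation}
where $\Psi_i$ and $\sigma$ are designed in Section~\ref{sec:main}. Define the \emph{gaps} $q_{i,a}:=p_{i,a}-a^\top\te_i$, and call ETM $i$ \emph{consistent} if $0\leq q_{i,a}\leq m_i$ for all $a\in\E_i$. The flow set $\mathcal C$ consists of the points where, for every $i$, ETM $i$ is consistent and $\eta_i+\theta_i\Psi_i\geq0$. There are three types of jumps, and variables that are not mentioned keep their values.
\begin{enumerate}[label=(G\arabic*)]
\item If $q_{i,a}\leq0$, then $p_{i,a}^+=a^\top\te_i+\epsilon m_i$.
\item If $q_{i,a}\geq m_i$, then $m_i^+=(1+\epsilon)q_{i,a}$.
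\item If ETM $i$ is consistent, $\eta_i+\theta_i\Psi_i\leq0$ and $\Psi_i\leq0$, then $\chi^+=G_{\chi,i}(\chi,\nu)$ and $p_{i,a}^+=q_{i,a}$ for all $a\in\E_i$.
\end{enumerate}
The jump set $\mathcal D$ is the set where at least one jump is enabled, and $G$ allows any enabled jump. Only (G3) is a transmission. The other two are internal updates of the sensor.

The variable $p_{i,a}$ is an upper envelope of $a^\top\te_i$ that descends at the rate $\sigma(m_i)$. During flows, the gap widens only if $a^\top\te_i$ falls faster than that. When the gap reaches $m_i$, the ETM attributes the fall to noise and raises $m_i$ instead of transmitting. This attribution may be wrong. We will choose $\sigma$ so that the true error can move this fast only if some state or input is large compared with $m_i$, which makes the mistake harmless.

For the analysis we replace $p_{i,a}$ by $\zeta_{i,a}:=p_{i,a}-a^\top(e_i+\hw_i)$. Then
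\begin{equation}\label{eq:zeta}
q_{i,a}=\zeta_{i,a}+a^\top w_i,\qquad
\dot\zeta_{i,a}=-\sigma(m_i)-a^\top g_i,\qquad
\zeta_{i,a}^+=\epsilon m_i-a^\top w_i\ \text{ at (G1)},
\end{equation}
and $\zeta$ is unchanged by (G2) and (G3). The state of $\Hy$ is $\xi:=(\chi,\eta,m,\zeta)$, and $\X$ is defined by $\chi\in\X_\chi$, $\eta_i\geq0$ and $m_i>\um_i$. For a target set $\A\subset\X_\chi$ we put $\A_\Hy:=\A\times\{(0,0,0)\}$.

\begin{definition}\label{def:miet}
The system has a \emph{semi-global individual minimum inter-event time} (SGiMIET) if for each $\Delta>0$ there is $\tau>0$ such that, whenever $|\xi(0,0)|_{\A_\Hy}\leq\Delta$ and $\|\nu\|_\infty\leq\Delta$, any two transmissions of the same ETM are at least $\tau$ apart in time. It has a \emph{global} one (GiMIET) if a single $\tau>0$ works for all solutions and all $\nu\in\PC_\V$.
\end{definition}

The corresponding definition in \cite{SPH} bounds $|\xi(0,0)|$ and displays no input bound, but the time constructed in the proof of \cite[Theorem~1]{SPH} also depends on $\|\nu\|_\infty$. In both cases $\tau$ must not depend on how fast the noise varies.

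\section{Main results}\label{sec:main}
\subsection{Main assumptions}\label{sec:ass}
\begin{assumption}\label{ass:lyap}
There are a non-empty closed set $\A\subset\X_\chi$, a continuously differentiable function $V$, functions $\underline\alpha,\overline\alpha,\alpha,\beta_i\in\mathcal K_\infty$ and $\gamma\in\mathcal K$, and continuous functions $\delta_i\geq0$ such that, for all $(\chi,\nu)\in\X_\chi\times\V$,
\begin{enumerate}[label=\roman*)]
\item $\underline\alpha(|\chi|_\A)\leq V(\chi)\leq\overline\alpha(|\chi|_\A)$;
\item $\langle\nabla V(\chi),F_\chi(\chi,\nu)\rangle\leq-\alpha(|\chi|_\A)+\gamma(|\nu|)+\sum_{i\in\Nn}\big(\beta_i(|\te_i|)-\delta_i(o_i)\big)$;
\item $V(G_{\chi,i}(\chi,\nu))\leq V(\chi)$ for each $i$ with $\beta_i(|\te_i|)\geq\delta_i(o_i)$.
\end{enumerate}
\end{assumption}

These are items i)--iii) of \cite[Assumption~2]{SPH} with two adjustments. The functions $\beta_i$ are unbounded, so that they can be inverted. Item iii) is imposed on the jump set for $c_i=0$, because our thresholds can be arbitrarily small. It holds trivially if $V$ depends on $x$ only. Item iv) of that assumption, boundedness of the closed-loop solutions, is replaced by a condition on the vector field. Let $\Nn_+:=\{i\in\Nn\mid\theta_i>0\}$.

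\begin{assumption}\label{ass:speed}
There are continuous nondecreasing functions $M,M_f:\R_{\geq0}\to\R_{\geq0}$, with $M$ known, such that for all $s>0$ and $(\chi,\nu)\in\X_\chi\times\V$ the conditions
\begin{equation}\label{eq:premise}
|\chi|_\A\leq s,\qquad|\nu|\leq s,\qquad\beta_i(|\te_i|)\leq\delta_i(o_i)+\beta_i(s)\quad\text{for all }i\in\Nn_+
\end{equation}
imply $|g(\chi,\nu)|\leq M(s)$ and $|f(\chi,\nu)|\leq M_f(s)(1+|x|)$.
\end{assumption}

The growth of $M$ is not restricted, and $M(0)$ may be positive. The bound on $f$ only serves to exclude finite escape along an unbounded $\A$. Sufficient conditions are given in Section~\ref{sec:verify}.

\subsection{Dynamic triggering rules}
From the data above, define for $s\geq0$
\begin{align}
\alpha_U(s)&:=\min\Big\{\alpha\circ\overline\alpha^{-1}\big(\tfrac{s}{N+1}\big),\ \min_{i\in\Nn}\varphi_i\big(\tfrac{s}{N+1}\big)\Big\},\notag\\
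\psi(s)&:=\int_1^2\alpha_U^{-1}\Big(2\sum_{i\in\Nn}\beta_i(Krs)\Big)\,dr,\notag\\
\Lambda(s)&:=\max\Big\{s,\ \underline\alpha^{-1}(\psi(s)),\ \max_{i\in\Nn_+}\beta_i^{-1}\big(\beta_i(Ks)+\psi(s)/\theta_i\big)\Big\},\notag\\
\mu(s)&:=s+M(\Lambda(s)).\label{eq:mu}
\end{align}
The last entry of $\Lambda$ is omitted if $\Nn_+$ is empty. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:noise}--\ref{ass:speed} hold. Consider $\Hy$ with parameters \eqref{eq:par} and
\begin{equation}\label{eq:design}
\Psi_i(o_i,m_i):=\delta_i(o_i)-\beta_i(|\te_i|)+\beta_i(Km_i),\qquad\sigma(s):=2\mu(s/\epsilon).
\end{equation}
Then the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\Hy$ is persistently flowing.
\item $\A_\Hy$ is ISpS with offset $d=\gamma_0(\max_i\um_i)$, where $\gamma_0\in\mathcal K_\infty$ and the functions $\beta^*,\gamma^*$ in \eqref{eq:iss} do not depend on $\um_1,\dots,\um_N$. In particular, $\A_\Hy$ is ISS if all $\um_i=0$.
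\item If ETM $i$ transmits at $(t',j')$ and next at $(t,j)$, then $t-t'\geq T(m_i(t,j))>0$, where
\[
T(s):=\min\Big\{\frac{\ln2}{\lambda},\ \frac{(\kappa K-1)s}{\sigma(2s)}\Big\}.
\]
\item $\Hy$ has a SGiMIET if all $\um_i>0$, or if $\mu(s)=O(s)$ as $s\to0$. In either case it has a GiMIET if, in addition, $\mu(s)=O(s)$ as $s\to\infty$.
\end{enumerate}
\end{theorem}

The function $\Psi_i$ is that of \cite[Theorem~1]{SPH} with $\beta_i(Km_i)$ in place of $c_i$. The restriction $c_i>\beta_i(2\overline w_i)$ has disappeared: the floors $\um_i$ are free, and one design serves all noise levels.

\begin{remark}
As for other rules with a threshold variable \cite{Postoyan}, the estimate \eqref{eq:iss} involves the initial state of the ETM, and $m_i$ must start at a positive value. The sensor can take $\eta_i(0,0)=0$, $m_i(0,0)$ arbitrarily close to $\um_i$, and $q_{i,a}(0,0)=0$. The last choice gives $|\zeta_{i,a}(0,0)|\leq|w_i(0)|$.
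\end{remark}

\subsection{Asymptotic behavior of the threshold}
We next compare $m_i$ with the noise that is actually present. Let $U(\xi):=V(\chi)+\sum_i\eta_i$ and
\begin{equation}\label{eq:R}
R(r):=\max\big\{4r,\ \psi^{-1}\circ\alpha_U^{-1}(4\gamma(r)),\ 2\max_i\um_i\big\}.
\end{equation}
For a bounded input put $\nu_\infty:=\limsup_{t\to\infty}|\nu(t)|$ and $R_\infty:=R(\nu_\infty)$. The number $R_\infty$ does not depend on $\epsilon$, $\lambda$ or the sets $\E_i$. For $H,h>0$ define
\begin{align*}
\omega_i&:=\lim_{t\to\infty}\ \sup_{t_1,t_2\geq t}|w_i(t_2)-w_i(t_1)|,\\
\varrho_i(H,h)&:=\liminf_{t\to\infty}\ \sup\big\{|w_i(t_2)-w_i(t_1)|:\ t-H\leq t_1<t_2<t,\ t_2-t_1\leq h\big\}.
\end{align*}
Thus $\omega_i\leq2\|w_i\|_\infty$ is the asymptotic peak-to-peak level of the noise. The quantity $\varrho_i(H,h)\leq\omega_i$ measures the moves of duration at most $h$ that occur in every late window of length $H$.

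\begin{theorem}\label{thm:learn}
In the setting of Theorem~\ref{thm:main}, let $\nu$ be bounded, let $H,h>0$, and put
\[
m_i^{\mathrm{up}}:=\max\big\{\um_i,\,(1+\epsilon)(\omega_i+\epsilon R_\infty)\big\},\quad
m_i^{\mathrm{lo}}:=\max\big\{\um_i,\,e^{-\lambda H}\big(\kappa\varrho_i(H,h)-2h\sigma(R_\infty)\big)\big\}.
\]
Every maximal solution has the following properties, with limits taken as $t\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item $m_i^{\mathrm{lo}}\leq\liminf m_i\leq\limsup m_i\leq m_i^{\mathrm{up}}$ for all $i\in\Nn$.
\item $\limsup\alpha_U(U)\leq\gamma(\nu_\infty)+\sum_{i\in\Nn}\beta_i(Km_i^{\mathrm{up}})$.
\item If $0<\overline c<Km_i^{\mathrm{lo}}-\omega_i$, then $|e_i|\geq\overline c$ at all but finitely many transmissions of ETM $i$. The number of its transmissions in $[0,t]$ is then at most $\overline c^{\,-1}\int_0^t|g_i|\,ds$ plus a constant that depends on the solution but not on $t$.
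\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
The Lyapunov inequality of \cite{SPH} gives (b) with $c_i$ in place of $\beta_i(Km_i^{\mathrm{up}})$. Suppose that $|w_i|\leq\overline w_i$, fix a bound on $v$, and take any $c_i>\beta_i(2\overline w_i)$. Choose $K>1$ with $\beta_i(2K\overline w_i)<c_i$ for all $i$, and sets $\E_i$ with $\kappa>1/K$. For all sufficiently small $\epsilon$ and $\um_i$ we then have $\beta_i(Km_i^{\mathrm{up}})<c_i$. Hence (b) improves on that bound for any given admissible $c_i$, and it improves further when the noise is smaller than anticipated. The price of $K$ close to $1$ and $\epsilon$ close to $0$ is a smaller function $T$.
\end{remark}

\begin{remark}
Item (c) recovers the main practical benefit of space-regularization, namely that noise alone does not cause transmissions. Suppose, for instance, that every open time interval of length $H$ contains a discontinuity of $w_i$ of size at least $\rho\,\omega_i>0$, where $\rho\in(0,1]$. Letting $h\to0$ shows that (c) applies as soon as $\kappa K\rho\,e^{-\lambda H}>1$. This condition does not involve the magnitude of the noise.
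\end{remark}

\subsection{Static triggering rules}
The static system $\Hy^s$ is obtained by deleting $\eta$. It flows when every ETM is consistent and all $\Psi_i\geq0$, and (G3) is enabled when ETM $i$ is consistent and $\Psi_i\leq0$. For $\Hy^s$ we use the conventions $\Nn_+:=\Nn$, $1/\theta_i:=0$, $U:=V$ and $\alpha_U:=\alpha\circ\overline\alpha^{-1}$.

\begin{corollary}\label{cor:static}
Under Assumptions~\ref{ass:noise}--\ref{ass:speed} and these conventions, Theorems~\ref{thm:main} and~\ref{thm:learn} hold for $\Hy^s$.
\end{corollary}

The proofs in the appendix cover this case.

\subsection{Existence of the speed bound}\label{sec:verify}
\begin{lemma}\label{lem:verify}
Let Assumption~\ref{ass:lyap} hold.
\begin{enumerate}[label=(\alph*)]
\item Assumption~\ref{ass:speed} holds if $\A$ is compact. It also holds if $\Pi_x(\A)$ is bounded, $\Nn_+=\Nn$, and each $\delta_i$ depends on $\ty_i$ only.
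\item Let Assumption~\ref{ass:speed} hold. If $\underline\alpha,\overline\alpha,\alpha,\beta_i\asymp s^2$, $\varphi_i\asymp s$ and $M(s)=O(s)$ as $s\to0$, then $\mu(s)=O(s)$ as $s\to0$. The same holds with $s\to\infty$ throughout.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In the first case, \eqref{eq:premise} bounds $(\chi,\nu)$. In the second, it bounds $x$ and $\nu$, hence $\ty$, hence each $\delta_i$, and hence $\te$. In both cases $(x,e+\hw,\nu)$ ranges over a bounded set. So the supremum $M_0(s)$ of $|g|$ under \eqref{eq:premise}, taken to be $0$ over an empty set, is finite and nondecreasing in $s$. The function
\begin{equation}\label{eq:M}
M(s):=\int_1^2M_0(rs)\,dr\in[M_0(s),M_0(2s)],\qquad s>0,
\end{equation}
is continuous and nondecreasing, and it extends continuously to $s=0$. The same construction gives $M_f$.

(b) The definitions give successively $\alpha_U\asymp s$, $\psi\asymp s^2$ and $\Lambda\asymp s$.
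\end{proof}

\subsection{Limits of any triggering rule}
Let $N=1$, use a ZOH and the controller $u=\hy$, and consider the plant with output $y\in\R^2$ given by
\begin{equation}\label{eq:osc}
\dot y=\frac{\Omega}{\max\{1,|y|\}}\begin{bmatrix}0&-1\\1&0\end{bmatrix}y,\qquad\dot z=-z+|u-y|^2.
\end{equation}
Let $\A:=\{\chi\mid z=0\}$, and let $\W$ be the disk of radius $\overline w\in(0,\infty]$. In plant $P^{\mathrm a}$, $\Omega$ is an additional state with $\dot\Omega=0$. In plant $P^{\mathrm b}$, $\Omega=1$.

Since $u-y=\te+w$, the function $V=z^2/2$ satisfies $\dot V\leq-z^2/2+4|\te|^4+4|w|^4$. So Assumption~\ref{ass:lyap} holds for both plants with $\delta=0$. As $|y|$ and $\Omega$ are constant, bounded sets of initial states and noises produce uniformly bounded $\chi$. For $\overline w<\infty$, both plants are therefore covered by \cite[Theorem~1]{SPH}. For static rules, $P^{\mathrm b}$ satisfies Assumption~\ref{ass:speed} with $M\equiv1$, whereas $P^{\mathrm a}$ violates it.

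By a \emph{rule} we now mean any map that assigns a locally finite set of transmission times to each measured signal $\ty$, the loop being started with $e(0)=0$ and $\hw(0)=w(0)$. This includes every deterministic Zeno-free ETM with a fixed initialization, whatever memory it uses. The \emph{residual} of a rule is the supremum of $\limsup_{t\to\infty}|z(t)|$ over the noise-free solutions. It is a lower bound for the offset in any ISpS estimate.

\begin{theorem}\label{thm:limits}
The following hold for \eqref{eq:osc}.
\begin{enumerate}[label=(\alph*)]
\item For $P^{\mathrm a}$, every rule with a SGiMIET has residual at least $2\overline w^{\,2}$. If $\overline w=\infty$, no such rule achieves ISpS.
\item For $P^{\mathrm b}$, every rule whose inter-event times are at least $\tau\in(0,1]$ along a noise-free solution with $y(0)=(1,0)$ has residual at least $\tau^2/4$.
\item For either plant, every rule with a SGiMIET, and every finite $r\in(0,\overline w]$, there is a solution with $y\equiv0$, $|w|\equiv r$ and $\limsup_{t\to\infty}|\te|=2r$.
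\end{enumerate}
\end{theorem}

By (a), the noise-dependent offset of \cite{SPH} cannot be removed under the hypotheses of that paper, and Assumption~\ref{ass:speed} cannot be dropped from Theorem~\ref{thm:main}. By (b), Assumptions~\ref{ass:noise}--\ref{ass:speed} alone do not allow ISS together with a SGiMIET. The order $\tau^2$ in (b) is attained by Corollary~\ref{cor:static}. Indeed, there $\mu(s)=s+1$, so $T$ is nondecreasing and all inter-event times are at least $T(\um)\asymp\um$ as $\um\to0$. Without noise, $R_\infty=2\um$ and $m^{\mathrm{up}}=\um$, so Theorem~\ref{thm:learn}(b) bounds the residual by $\sqrt8K^2\um^2$. Finally, (c) shows that the leading term $\omega_i$ of $m_i^{\mathrm{up}}$ is the smallest level to which a rule with a SGiMIET can, in general, confine the measured error.

\section{Case studies}\label{sec:cases}
In this section $\W=\R^{n_y}$ and all $\um_i=0$. The rule is either static, or dynamic with $\theta_i>0$ and linear $\varphi_i$.

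\subsection{Point stabilization of nonlinear systems}\label{sec:point}
\begin{proposition}\label{prop:point}
Let Assumption~\ref{ass:lyap} hold with $\A=\{\chi\mid x=0\}$ and with each $\delta_i$ depending on $\ty_i$ only. Suppose that the maps in \eqref{eq:loop} and the $f_{h,i}$ are locally Lipschitz and vanish at the origin. Suppose also that, near zero, $\underline\alpha,\overline\alpha,\alpha,\beta_i\asymp s^2$ and $\delta_i=O(|\ty_i|^2)$. Then \eqref{eq:design}, with $M$ from \eqref{eq:M}, renders $\A_\Hy$ ISS with a SGiMIET. If the maps are linear and the quadratic estimates hold globally, it has a GiMIET.
\end{proposition}
\begin{proof}
Assumption~\ref{ass:speed} holds by Lemma~\ref{lem:verify}(a). Under \eqref{eq:premise} and as $s\to0$, we have $|\ty|=O(s)$, so $\beta_i(|\te_i|)=O(s^2)$ and $|\te|=O(s)$. Hence $\hy$, $u$ and $g$ are $O(s)$, and so is $M$ by \eqref{eq:M}. In the linear case these estimates hold for all $s$. Now apply Lemma~\ref{lem:verify}(b) and Theorem~\ref{thm:main} or Corollary~\ref{cor:static}.
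\end{proof}

As an example, take $\dot x=x^3+u+v$, $y=x$, a ZOH and $u=-\hy-2\hy^{\,3}$. Let $V=x^2/2$ and $b:=\te+w$. By Young's inequality there is $C>0$ such that
\[
\dot V=-x^2-xb+xv-x^4-6x^3b-6x^2b^2-2xb^3\leq-\tfrac12x^2+v^2+b^2+Cb^4.
\]
So Proposition~\ref{prop:point} applies with $\delta=0$ and $\beta(s)=\gamma(s)=2s^2+8Cs^4$, and we obtain ISS and a SGiMIET without any noise bound. A rule with a constant waiting time $\tau$ cannot achieve this. If a transmission occurs at $t=0$ with $w(0)=-x(0)$ and $v\equiv0$, then $u=0$ and $x$ escapes at time $1/(2x(0)^2)$, which is less than $\tau$ for large $|x(0)|$.

\subsection{Consensus for multi-agent systems}
Consider $N\geq2$ agents $\dot x_i=u_i$, $y_i=x_i\in\R$, with a ZOH and $u=-L\hy$. Here $L$ is the Laplacian of a connected undirected graph, with largest eigenvalue $\ell$ and smallest positive eigenvalue $\ell_2$. Let $\A:=\{\chi\mid x_1=\dots=x_N\}$.

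\begin{proposition}\label{prop:cons}
Assumptions~\ref{ass:lyap} and~\ref{ass:speed} hold with $\beta_i(s)=\ell^2s^2$, $\delta_i(o_i)=u_i^2/2$ and $M(s)=(2+\sqrt2)(2+\sqrt N)\ell s$. The design \eqref{eq:design} renders $\A_\Hy$ ISS with a GiMIET.
\end{proposition}
\begin{proof}
The function $V=\frac12x^\top Lx$ lies between $\frac{\ell_2}2|\chi|_\A^2$ and $\frac\ell2|\chi|_\A^2$ and is unchanged at jumps. Since $Lx+u=-L(\te+w)$,
\[
\dot V=(Lx)^\top u=\tfrac12|L(\te+w)|^2-\tfrac12|Lx|^2-\tfrac12|u|^2
\leq-\tfrac{\ell_2^2}2|\chi|_\A^2+\ell^2|w|^2+\sum_{i\in\Nn}\big(\ell^2\te_i^{\,2}-\tfrac12u_i^2\big).
\]
This proves Assumption~\ref{ass:lyap}. Summing the last condition of \eqref{eq:premise} over $i$ gives $\ell|\te|\leq|u|/\sqrt2+\sqrt N\ell s$. Therefore $|u|\leq|Lx|+\ell|w|+\ell|\te|\leq(2+\sqrt N)\ell s+|u|/\sqrt2$, that is, $|u|\leq M(s)$. As $f=u=-g$, Assumption~\ref{ass:speed} holds. Lemma~\ref{lem:verify}(b) and Theorem~\ref{thm:main} or Corollary~\ref{cor:static} complete the proof.
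\end{proof}

For this problem, ISS with a GiMIET is also obtained in \cite{SPH} by time-regularization. The simulations reported there show inter-event times near their lower bound close to consensus, unless constants $c_i>0$ are added, which gives up ISS. The rule of Proposition~\ref{prop:cons} keeps ISS and has, in addition, the noise rejection property of Theorem~\ref{thm:learn}(c).

\section{Conclusions}\label{sec:concl}
The space-regularization constants of \cite{SPH} can be computed online, by each sensor separately, if a state-dependent bound on the speed of the true sampling error is known. The noise bound and the offset that comes with it are then no longer needed. Under a local linear growth condition, ISS and a semi-global minimum inter-event time hold together. Without that condition, an arbitrarily small offset suffices for a minimum inter-event time, and an offset can be unavoidable. The cost is the knowledge of $M$ and a few more states per sensor, three for a scalar output.

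\appendix
\section{Proofs}
Until Section~\ref{app:limits} we work in the setting of Theorem~\ref{thm:main} or Corollary~\ref{cor:static}. We begin with three observations.

First, at least one of the $N+1$ summands of $U$ is at least $U/(N+1)$. So Assumption~\ref{ass:lyap}, \eqref{eq:flow} and \eqref{eq:design} give, during flows,
\begin{equation}\label{eq:U}
\dot U\leq-\alpha_U(U)+\gamma(|\nu|)+\sum_{i\in\Nn}\beta_i(Km_i).
\end{equation}
For $\Hy^s$ this follows from $\Psi_i\geq0$. At (G3) we have $\Psi_i\leq0$, so that
\begin{equation}\label{eq:trig}
\beta_i(|\te_i|)\geq\delta_i(o_i)\qquad\text{and}\qquad|\te_i|\geq Km_i.
\end{equation}
By item iii) of Assumption~\ref{ass:lyap}, $U$ does not increase at any jump.

Second, the only jumps that change $m_i$ are of type (G2), and they multiply it by at least $1+\epsilon$. Hence $e^{\lambda t}m_i$ and $e^{\lambda t}(m_i-\um_i)$ are nondecreasing along solutions.

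Third, let $\psi_0(s):=\alpha_U^{-1}(2\sum_i\beta_i(Ks))$, so that $\psi(s)=s^{-1}\int_s^{2s}\psi_0(r)\,dr$ for $s>0$. Then $\psi_0(s)\leq\psi(s)\leq\psi_0(2s)$, and $\psi'(s)=s^{-1}(2\psi_0(2s)-\psi_0(s)-\psi(s))$ is continuous and positive on $(0,\infty)$. In particular, $\psi\in\mathcal K_\infty$ and
\begin{equation}\label{eq:psi}
\sum_{i\in\Nn}\beta_i(Ks)\leq\tfrac12\alpha_U(\psi(s)).
\end{equation}

We use the Lyapunov function
\[
W(\xi):=\max\Big\{\psi^{-1}(U(\xi)),\ \max_im_i,\ 2\max_{i,a}|\zeta_{i,a}|\Big\}.
\]
It is positive on $\X$. It is also locally Lipschitz there, because $U$ can be replaced by $\max\{U,\psi(m_1)\}>0$ without changing $W$. By item i) of Assumption~\ref{ass:lyap}, there are $\alpha_1,\alpha_2\in\mathcal K_\infty$, independent of the $\um_i$, with
\begin{equation}\label{eq:sandwich}
\alpha_1(|\xi|_{\A_\Hy})\leq W(\xi)\leq\alpha_2(|\xi|_{\A_\Hy}).
\end{equation}

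\begin{lemma}\label{lem:speed}
If $(\xi,\nu)\in\mathcal C$, $W(\xi)\leq s$ and $|\nu|\leq s$, then $|g|\leq\mu(s)$ and $|f|\leq M_f(\Lambda(s))(1+|x|)$. If in addition $m_i\geq\epsilon s$, then $\dot\zeta_{i,a}\leq-\mu(s)$ for all $a\in\E_i$.
\end{lemma}
\begin{proof}
From $U\leq\psi(s)$ we get $|\chi|_\A\leq\underline\alpha^{-1}(\psi(s))$ and $\eta_i\leq\psi(s)$. For $i\in\Nn_+$, the flow condition $\Psi_i\geq-\eta_i/\theta_i$ gives
\[
\beta_i(|\te_i|)-\delta_i(o_i)\leq\beta_i(Ks)+\psi(s)/\theta_i\leq\beta_i(\Lambda(s)).
\]
So \eqref{eq:premise} holds with $\Lambda(s)$ in place of $s$, and Assumption~\ref{ass:speed} gives the first claim. The second follows from \eqref{eq:zeta} and $\sigma(m_i)\geq\sigma(\epsilon s)=2\mu(s)$.
\end{proof}

\begin{lemma}\label{lem:W}
There is $\beta_0\in\mathcal{KL}$, independent of the $\um_i$, such that every solution satisfies
\[
W(\xi(t,j))\leq\max\big\{\beta_0(W(\xi(0,0)),t),\ R(\|\nu\|_t)\big\},\qquad(t,j)\in\dom\xi.
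\]
\end{lemma}
\begin{proof}
Fix $(t,j)\in\dom\xi$, write $R:=R(\|\nu\|_t)$, and consider the solution up to $(t,j)$. By \eqref{eq:R}, $|\nu|\leq R/4$ there.

\emph{Jumps.} By \eqref{eq:zeta} and $\epsilon\leq1/4$, a jump (G1) gives $2|\zeta_{i,a}^+|\leq W/2+R/2$, and a jump (G2) gives $m_i^+\leq\frac54(W/2+R/4)$. A jump (G3) leaves $m$ and $\zeta$ unchanged and does not increase $U$. In all cases $W^+\leq\max\{W,R\}$.

\emph{Flows.} At almost every time, $W$, $U$, $m$ and $\zeta$ are differentiable along the solution, and $\dot W$ equals the derivative of any term that attains the maximum. Suppose that $W>R$ at such a time. There are three cases.
\begin{enumerate}[label=\arabic*)]
\item $U=\psi(W)$. By \eqref{eq:R}, $\gamma(|\nu|)\leq\frac14\alpha_U(\psi(W))$. With \eqref{eq:U}, \eqref{eq:psi} and $m_i\leq W$, this gives $\psi'(W)\dot W=\dot U\leq-\frac14\alpha_U(\psi(W))$.
\item $m_i=W$. Then $m_i>2\um_i$, so $\dot W\leq-\lambda W/2$.
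\item $2|\zeta_{i,a}|=W$. Since $q_{i,a}\geq0$ and $|w_i|<W/4$, we must have $\zeta_{i,a}=W/2$. Consistency then gives $m_i\geq q_{i,a}>W/4\geq\epsilon W$. By Lemma~\ref{lem:speed} with $s=W$, we get $\dot W\leq-2\mu(W)\leq-2W$.
\end{enumerate}
Hence $\dot W\leq-\varpi(W)$ almost everywhere on $\{W>R\}$, where
\[
\varpi(s):=\min\Big\{\frac{\alpha_U(\psi(s))}{4\psi'(s)},\ \frac{\lambda s}2,\ 2s\Big\}
\]
is continuous and positive on $(0,\infty)$.

Since $\varpi(s)\leq2s$, the function $I(s):=\int_1^sdr/\varpi(r)$ is an increasing bijection from $(0,\infty)$ onto $\R$. So $\beta_0(s,t):=I^{-1}(I(s)-t)$, with $\beta_0(0,t):=0$, is of class $\mathcal{KL}$. By the estimates above, the inequality $W\leq R$ persists once it holds. If it fails at $(t,j)$, then $W>R$ at all earlier hybrid times. In that case $I(W)$ does not increase at jumps and decreases at least at unit rate during flows, which gives $W(\xi(t,j))\leq\beta_0(W(\xi(0,0)),t)$.
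\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Inter-event times}
We first prove (c). Write $m^*:=m_i(t,j)$ and suppose that $t-t'\leq\lambda^{-1}\ln2$, as otherwise there is nothing to prove. Since $e^{\lambda t}m_i$ is nondecreasing, $m_i\leq2m^*$ between the two transmissions.

Just after the first transmission, $p_{i,a}=q_{i,a}\geq0$ for all $a\in\E_i$. Until the second, the only jumps that change $p_{i,a}$ are of type (G1), and they increase it. Thus $p_{i,a}(t,j)\geq-(t-t')\sigma(2m^*)$. At $(t,j)$, use \eqref{eq:net} to pick $a\in\E_i$ with $-a^\top\te_i\geq\kappa|\te_i|$. By \eqref{eq:trig} and consistency,
\[
\kappa Km^*\leq-a^\top\te_i=q_{i,a}-p_{i,a}\leq m^*+(t-t')\sigma(2m^*).
\]
This proves (c).

For (d), let $|\xi(0,0)|_{\A_\Hy}\leq\Delta$ and $\|\nu\|_\infty\leq\Delta$. By Lemma~\ref{lem:W} and \eqref{eq:sandwich}, $\um_i<m_i\leq\max\{\alpha_2(\Delta),R(\Delta)\}$ along the solution. The function $T$ is continuous and positive on $(0,\infty)$, and $\sigma(2s)=2\mu(2s/\epsilon)$. So $T$ is bounded away from zero as $s\to0$ if $\mu(s)=O(s)$ there, and likewise as $s\to\infty$. All claims in (d) now follow from (c).

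\subsubsection{Finitely many jumps in bounded time}
Fix $t^*<\infty$ and consider the part of a solution with $t\leq t^*$. By Lemma~\ref{lem:W}, there is $s$ with $W\leq s$ and $|\nu|\leq s$ on this part. Moreover, $m_i\geq m_*:=e^{-\lambda t^*}\min_km_k(0,0)>0$. We count the jumps by type.

The transmissions of each ETM are at least $\min_{[m_*,s]}T>0$ apart by (c), so there are finitely many jumps (G3). Each jump (G2) multiplies one of the positive, bounded, nondecreasing quantities $e^{\lambda t}m_i$ by at least $1+\epsilon$, so there are finitely many of these too. Each jump (G1) increases one $\zeta_{i,a}$ by $\epsilon m_i-q_{i,a}\geq\epsilon m_*$. This variable is bounded and is not changed by other jumps, and $|\dot\zeta_{i,a}|\leq\sigma(s)+\mu(s)$ by Lemma~\ref{lem:speed}. Hence there are finitely many jumps (G1).

\subsubsection{$t$-completeness and stability}
Suppose that the domain of a maximal solution has a finite supremum $t^*$ in the $t$-direction. By the previous step, it has a last flow interval, possibly a single point. On this interval, Lemma~\ref{lem:speed} and Gronwall's inequality bound $x$ and $e$, the variable $\hw$ is constant, and $W$ bounds $\eta$, $m$ and $\zeta$. Also, $m_i-\um_i$ is bounded away from zero. So the solution stays in a compact subset of $\X$, has a bounded derivative, and has a limit in $\X$ at $t^*$. By maximality, the endpoint belongs to the domain. Call the final state $\xi^*$. Since all jumps map into $\X$, maximality also gives $(\xi^*,\nu(t^*))\notin\mathcal D$.

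It follows that, at this point, $0<q_{i,a}<m_i$ for all $i$ and $a$. Furthermore, for each $i$, either $\Psi_i>0$, or $\Psi_i\leq0$ and $\eta_i\geq\eta_i+\theta_i\Psi_i>0$. For $\Hy^s$ only the first alternative occurs. Extend $\varphi_i$ by zero to negative arguments. As $\nu$ is continuous on a right neighborhood of $t^*$, Peano's theorem gives a solution of the flow equations from $\xi^*$. The strict inequalities just listed remain true along it for a short time. Under the second alternative this yields $\eta_i>0$ and $\eta_i+\theta_i\Psi_i>0$. Under the first, $\dot\eta_i>0$ whenever $\eta_i\leq0$, so $\eta_i$ stays nonnegative and $\eta_i+\theta_i\Psi_i\geq0$. The solution can thus be continued in $\mathcal C$, which contradicts maximality. This proves (a).

Finally, (b) follows from (a), Lemma~\ref{lem:W} and \eqref{eq:sandwich}, with $\beta^*(s,t):=\alpha_1^{-1}(\beta_0(\alpha_2(s),t))$,
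\[
\gamma^*(r):=\alpha_1^{-1}\big(\max\{4r,\psi^{-1}\circ\alpha_U^{-1}(4\gamma(r))\}\big)
\qquad\text{and}\qquad\gamma_0(s):=\alpha_1^{-1}(2s).
\]
This completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:learn}}
Applying Lemma~\ref{lem:W} to the tails of the solution, and using the continuity of $R$, gives $\limsup W\leq R_\infty$. Fix $s>R_\infty$, and let $t_0$ be so large that $W\leq s$ and $|\nu|\leq s$ for $t\geq t_0$.

\emph{Upper bound in (a).} Fix $i$ and $a\in\E_i$, and put $b:=\epsilon s+\sup_{t\geq t_0}(-a^\top w_i(t))$. If $\zeta_{i,a}>b$ during a flow after $t_0$, then $m_i\geq q_{i,a}>\epsilon s$, and so $\dot\zeta_{i,a}\leq-\mu(s)<0$ by Lemma~\ref{lem:speed}. By \eqref{eq:zeta}, a jump that changes $\zeta_{i,a}$ sets it to a value at most $b$. Hence $\zeta_{i,a}\leq b$ from some time on. From then on,
\[
q_{i,a}\leq B:=\epsilon s+\sup_{t_1,t_2\geq t_0}|w_i(t_2)-w_i(t_1)|.
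\]
As $\E_i$ is finite, every sufficiently late jump (G2) sets $m_i$ to at most $(1+\epsilon)B$. During flows, $m_i$ decays exponentially to $\um_i$. Therefore $\limsup m_i\leq\max\{\um_i,(1+\epsilon)B\}$. Letting $t_0\to\infty$ and then $s\downarrow R_\infty$ gives the upper bound.

\emph{Lower bound in (a).} Let $t_0\leq t_1<t_2\leq t_1+h$, and evaluate the state at $t_1$ and $t_2$ after all jumps at these times. The solution flows immediately afterwards, so ETM $i$ is consistent at both points by right-continuity of $w_i$. The variable $\zeta_{i,a}$ never decreases at a jump, and $\dot\zeta_{i,a}\geq-\sigma(s)-\mu(s)\geq-2\sigma(s)$ during flows. Consequently, for all $a\in\E_i$,
\[
m_i(t_2)\geq q_{i,a}(t_2)-q_{i,a}(t_1)\geq a^\top(w_i(t_2)-w_i(t_1))-2h\sigma(s).
\]
By \eqref{eq:net} and the monotonicity of $e^{\lambda t}m_i$, all $(t,j)\in\dom\xi$ with $t_2<t\leq t_2+H$ satisfy
\[
m_i(t,j)\geq e^{-\lambda H}m_i(t_2)\geq e^{-\lambda H}\big(\kappa|w_i(t_2)-w_i(t_1)|-2h\sigma(s)\big).
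\]
Take the supremum over the pairs $(t_1,t_2)$ in the definition of $\varrho_i(H,h)$, then the lower limit in $t$, and let $s\downarrow R_\infty$. Together with $m_i>\um_i$, this proves (a).

\emph{Item (b).} Let $B'>\gamma(\nu_\infty)+\sum_i\beta_i(Km_i^{\mathrm{up}})$. By (a) and \eqref{eq:U}, eventually $\dot U\leq-\alpha_U(U)+B'$ during flows. Since $U$ does not increase at jumps and the solution is $t$-complete, $\limsup\alpha_U(U)\leq B'$.

\emph{Item (c).} Suppose that ETM $i$ transmits at infinitely many times $t_k$, as otherwise the claim is trivial. Then $t_k\to\infty$. At the $k$-th transmission, $\hw_i=w_i(t_{k-1})$, and \eqref{eq:trig} gives
\[
|e_i|\geq Km_i-|w_i(t_k)-w_i(t_{k-1})|.
\]
The lower limit of the right-hand side is at least $Km_i^{\mathrm{lo}}-\omega_i>\overline c$. Since $e_i=0$ after each transmission, $\int_{t_{k-1}}^{t_k}|g_i|\,dt\geq\overline c$ for all large $k$. The bound on the number of transmissions follows.\hfill$\blacksquare$

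\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
For $r,\vartheta>0$ let $Y_{r,\vartheta}(t):=r(\cos\vartheta t,\sin\vartheta t)$. For $s>0$ let
\[
k(s):=\inf_{s'\geq s}\Big(1-\frac{\sin s'}{s'}\Big)\leq1.
\]
Consider a noise-free solution with $y=Y_{r,\vartheta}$ and inter-event times at least $\tau$. We claim that
\begin{equation}\label{eq:avg}
\limsup_{t\to\infty}z(t)\geq2r^2k(\vartheta\tau).
\end{equation}
At time $t$ after the latest transmission, $|u-y|^2=2r^2(1-\cos\vartheta t)$. Over an inter-event interval of length $l\geq\tau$, the mean of this function is $2r^2(1-\sin(\vartheta l)/(\vartheta l))\geq2r^2k(\vartheta\tau)$. If there are only finitely many transmissions, its long-run mean is $2r^2$. In both cases the upper limit of $t^{-1}\int_0^t|u-y|^2$ is at least $2r^2k(\vartheta\tau)$. Since $z$ is bounded and $\int_0^tz=z(0)-z(t)+\int_0^t|u-y|^2$, we obtain \eqref{eq:avg}.

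(a) Fix a finite $r\in(0,\overline w]$. Start the plant at $x=0$ and apply $w=Y_{r,\vartheta}$. Then $y\equiv0$ and $\ty=Y_{r,\vartheta}$. The initial state and $\|\nu\|_\infty=r$ do not depend on $\vartheta$. So the SGiMIET provides $\tau>0$ such that, for every $\vartheta$, the transmission times assigned to $Y_{r,\vartheta}$ are at least $\tau$ apart. The noise-free solution of $P^{\mathrm a}$ with $y(0)=(r,0)$ and $\Omega=\vartheta\max\{1,r\}$ has the same measured signal, and therefore the same transmission times. By \eqref{eq:avg}, the residual is at least $2r^2k(\vartheta\tau)\geq2r^2(1-1/(\vartheta\tau))$. Let $\vartheta\to\infty$ and then $r\to\overline w$.

(b) Here $y=Y_{1,1}$. The function $\sin s/s$ decreases on $(0,\pi]$ and is at most $1/\pi<\sin1$ for $s\geq\pi$. Thus, for $\tau\leq1$, we have $k(\tau)=1-\sin\tau/\tau\geq\tau^2/6-\tau^4/120\geq\tau^2/8$. The claim follows from \eqref{eq:avg}.

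(c) Use the solution with $x(0)=0$ and $w=Y_{r,\vartheta}$, let $\tau$ be as in (a), and take $\vartheta>\pi/\tau$. Then $|\te|\leq2r$ at all times, with equality $\pi/\vartheta$ time units after each transmission. If the transmissions stop, equality recurs periodically.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Abdelrahim} M.~Abdelrahim, R.~Postoyan, J.~Daafouz and D.~Ne\v{s}i\'c. Robust event-triggered output feedback controllers for nonlinear systems. \emph{Automatica}, 75, 2017.
\bibitem{Borgers} D.P.~Borgers and W.P.M.H.~Heemels. Event-separation properties of event-triggered control systems. \emph{IEEE Trans. Automat. Control}, 59(10), 2014.
\bibitem{Cocetti} M.~Cocetti, S.~Tarbouriech and L.~Zaccarian. High-gain dead-zone observers for linear and nonlinear plants. \emph{IEEE Control Systems Letters}, 3(2), 2019.
\bibitem{Dolk} V.S.~Dolk, D.P.~Borgers and W.P.M.H.~Heemels. Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness. \emph{IEEE Trans. Automat. Control}, 62(1), 2017.
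\bibitem{Girard} A.~Girard. Dynamic triggering mechanisms for event-triggered control. \emph{IEEE Trans. Automat. Control}, 60(7), 2015.
\bibitem{Goebel} R.~Goebel, R.G.~Sanfelice and A.R.~Teel. \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
\bibitem{Heemels} W.P.M.H.~Heemels, R.~Postoyan, P.~Bernard, K.J.A.~Scheres and R.G.~Sanfelice. Solution concepts and existence results for hybrid systems with continuous-time inputs. arXiv:2601.11205, 2026.
\bibitem{Jiang} Z.-P.~Jiang, I.M.Y.~Mareels and Y.~Wang. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. \emph{Automatica}, 32(8), 1996.
\bibitem{Liu} T.~Liu, P.~Zhang and Z.-P.~Jiang. Event-triggered input-to-state stabilization of nonlinear systems subject to disturbances and dynamic uncertainties. \emph{Automatica}, 108, 2019.
\bibitem{EHC} \emph{Output-based event-holding control in presence of measurement noise}. Conference paper, \url{https://research.tue.nl/en/publications/output-based-event-holding-control-in-presence-of-measurement-noi/}.
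\bibitem{Page} E.S.~Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.
\bibitem{Postoyan} R.~Postoyan, P.~Tabuada, D.~Ne\v{s}i\'c and A.~Anta. A framework for the event-triggered stabilization of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 60(4), 2015.
\bibitem{SPH} K.J.A.~Scheres, R.~Postoyan and W.P.M.H.~Heemels. Robustifying event-triggered control to measurement noise. arXiv:2209.00849, 2022.
\bibitem{Seeber} R.~Seeber and H.~Haimovich. Optimal robust exact differentiation via linear adaptive techniques. \emph{Automatica}, 148, 2023. arXiv:2111.12638.
\bibitem{Seyboth} G.S.~Seyboth, D.V.~Dimarogonas and K.H.~Johansson. Event-based broadcasting for multi-agent average consensus. \emph{Automatica}, 49(1), 2013.
\bibitem{Tabuada} P.~Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Automat. Control}, 52(9), 2007.
\bibitem{Wang} W.~Wang, R.~Postoyan, D.~Ne\v{s}i\'c and W.P.M.H.~Heemels. Periodic event-triggered control for nonlinear networked control systems. \emph{IEEE Trans. Automat. Control}, 65(2), 2020.
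\end{thebibliography}

\end{document}
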